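\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Soft}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\SARSA}{\textsf{SARSA}}

\title{A Direct Convergence Proof for Reinforcement Learning\\
with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two convergence theorems of \citet{Melo26}, for $Q$-learning and for {\SARSA} with linear function approximation. Each proof exhibits one nonnegative supermartingale. For {\SARSA}, the key is an explicit quadratic form that serves all exploring policies at once. The $Q$-learning theorem is obtained in full, under a weaker matrix condition. The {\SARSA} theorem is obtained for step-sizes of bounded variation, which include the nonincreasing step-sizes that the original proof presupposes. The printed statement omits any such hypothesis, and we show by a one-state example that it is false without one.
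\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Value-based reinforcement learning can diverge when a table of values is replaced by a linear approximation \citep{Baird95}. Two standard positive results are due to \citet{Melo26}, in the corrected version of their 2008 paper. The first says that $Q$-learning converges with probability 1 (w.p.1) when the features sampled by the learning policy dominate those of the greedy policies. The second, which they call their main result, says that {\SARSA} converges w.p.1 when the learning policy has a small Lipschitz constant. Both proofs study an associated ODE and leave all the probabilistic work, including boundedness of the iterates, to a general theorem of \citet[Theorem~17, p.~239]{Benveniste90}.

Here we work directly with the iterates. Beyond elementary facts on Markov chains, we use only the convergence of nonnegative supermartingales and the fixed-point theorems of Banach and Brouwer. We add to the squared error a small term that depends on the current state and action, as in the classical perturbed Lyapunov function method \citep{Kushner03}. The main simplification lies in the choice of this term for {\SARSA}: it does not have to follow the changing policy. We therefore never estimate how an invariant distribution, or a solution of a Poisson equation, varies along the trajectory.

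There is one restriction. Our {\SARSA} theorem assumes $\sum_t|\alpha_{t+1}-\alpha_t|<\infty$, which is absent from the statement in \citep{Melo26}. It is weaker than the monotonicity required by the theorem of \citet{Benveniste90} on which that statement rests, and it cannot simply be deleted.

Section~\ref{Sec:MDPs} fixes the notation, Section~\ref{Sec:RLFA} contains the complete convergence proofs, and Section~\ref{Sec:Disc} compares them with earlier ones. The counterexample is in Appendix~\ref{App:Div} and is not used in the proofs.

\section{Markov Decision Problems}
\label{Sec:MDPs}

Consider a Markov decision problem (MDP) with compact state-space $\X\subset\R^p$, finite action set $\A$, transition kernels $\Pk_a$, bounded reward $r(x,a,y)$ and discount factor $0\leq\gamma<1$. We write $z=(x,a)$ and $z'=(y,b)$ for elements of $\Z=\X\times\A$. All functions are measurable, and $\norm{\cdot}$ is the Euclidean norm. The Bellman operator is
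\[
 (\mathbf{H}q)(x,a)=\int_\X\Big(r(x,a,y)+\gamma\max_{b}q(y,b)\Big)\Pk_a(x,dy).
\]

A stationary policy $\pi$ induces a chain on $\X$ and a chain on $\Z$. The latter has kernel
\[
 (P_\pi g)(x,a)=\int_\X\sum_b\pi(y,b)\,g(y,b)\,\Pk_a(x,dy).
\]
If $g$ also depends on a parameter $\theta$, then $P_\pi$ acts with $\theta$ held fixed.

Suppose that the chain on $\X$ is uniformly ergodic: its $k$-step law tends to an invariant law $\mu_X$ in total variation, uniformly in the initial state. Then the same holds for $P_\pi$, with invariant law $\mu_\pi(dx,a)=\pi(x,a)\mu_X(dx)$. Some power of $P_\pi$ thus halves the sup-norm of all functions with mean zero, so there are $K_0<\infty$ and $0<\rho<1$ such that
\begin{equation}\label{Eq:Mix}
 \norm{P_\pi^kg}_\infty\leq K_0\rho^k\norm{g}_\infty
 \qquad\text{whenever }\int g\,d\mu_\pi=0.
\end{equation}

\subsection{The $Q$-Learning and {\SARSA} Algorithms}

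Fix a bounded feature map $\phi:\Z\to\R^M$. Put $Q_\theta=\phi^\top\theta$, $V_\theta(y)=\max_bQ_\theta(y,b)$, $\Q=\{Q_\theta:\theta\in\R^M\}$ and $\Sigma_\pi=\int\phi\phi^\top d\mu_\pi$. The features are linearly independent in $L^2(\mu_\pi)$ exactly when $\Sigma_\pi>0$. Both algorithms have the form
\begin{equation}\label{Eq:Update}
 \theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t,z_{t+1}),
\end{equation}
where, given the past, $z_{t+1}$ has law $P_{\pi_{\theta_t}}(z_t,\cdot)$. In $Q$-learning the policy $\pi_\theta=\pi$ is fixed and
\begin{equation}\label{Eq:QL}
 F(\theta,z,z')=\phi(z)\big(r(x,a,y)+\gamma V_\theta(y)-Q_\theta(z)\big).
\end{equation}
In {\SARSA} the policy $\pi_\theta$ varies with $\theta$ and
\begin{equation}\label{Eq:SARSA}
 F(\theta,z,z')=\phi(z)\big(r(x,a,y)+\gamma Q_\theta(z')-Q_\theta(z)\big).
\end{equation}
In either case $F$ is Lipschitz in $\theta$ and bounded at $\theta=0$, uniformly in $(z,z')$. We write
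\[
 F_\pi(\theta,z)=\int F(\theta,z,z')P_\pi(z,dz').
\]
Throughout, the step-sizes are deterministic and nonnegative, with
\begin{equation}\label{Eq:Steps}
 \sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.
\end{equation}
The initial condition is arbitrary. Conditioning on it, we take $\theta_0$ to be deterministic, so that each $\theta_t$ is a bounded random variable.

\section{Convergence with Linear Function Approximation}
\label{Sec:RLFA}

The only probabilistic argument we need is the following lemma, a simple case of the method of \citet{Robbins71} and \citet{Kushner03}.

Given a candidate limit $\theta^*$, write $e=\theta-\theta^*$, and likewise $e'$ and $e_t$. A \emph{correction} is a real function $U(\theta,z)$ with $U(\theta^*,\cdot)=0$. Its \emph{size} $[U]$ is the least $\beta\in[0,\infty]$ such that
\[
 |U(\theta,z)-U(\theta',z)|\leq\beta\,(1+\norm{e}+\norm{e'})\,\norm{\theta-\theta'}
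 \qquad\text{for all }\theta,\theta',z.
\]
Taking $\theta'=\theta^*$ gives $|U|\leq2[U](1+\norm{e}^2)$. If $G(\theta,z)$ is Lipschitz in $\theta$ and bounded at $\theta^*$, uniformly in $z$, then $e^\top G$ is a correction of finite size.

\begin{lemma}\label{Lem:Drift}
Suppose that there are $c>0$, summable numbers $\delta_t\geq0$ and corrections $U_t$ with $\sum_t[U_t]^2<\infty$ such that, for all $t$ and at every $(\theta,z)$,
\begin{equation}\label{Eq:Drift}
 2\alpha_te^\top F_{\pi_\theta}+P_{\pi_\theta}U_{t+1}-U_t
 \leq-c\,\alpha_t\norm{e}^2+\delta_t(1+\norm{e}^2).
\end{equation}
Then $\theta_t\to\theta^*$ w.p.1.
\end{lemma}

\begin{proof}
Let $N_t=1+\norm{e_t}^2$ and $W_t=N_t+U_t(\theta_t,z_t)$. Since $|W_t/N_t-1|\leq2[U_t]\to0$, we have $W_t\geq N_t/2$ from some deterministic time $t_0$ on. The step $\norm{\theta_{t+1}-\theta_t}$ is at most a constant times $\alpha_t\sqrt{N_t}$. Hence, for a deterministic constant $K$,
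\begin{align*}
 N_{t+1}&\leq N_t+2\alpha_te_t^\top F(\theta_t,z_t,z_{t+1})+K\alpha_t^2N_t,\\
 U_{t+1}(\theta_{t+1},z_{t+1})&\leq U_{t+1}(\theta_t,z_{t+1})+K\alpha_t[U_{t+1}]N_t.
\end{align*}
Adding these inequalities and using \eqref{Eq:Drift} gives, for $t\geq t_0$,
\[
 \E(W_{t+1}\mid z_0,\dots,z_t)\leq(1+\kappa_t)W_t-c\,\alpha_t\norm{e_t}^2,
\]
where $\kappa_t=2(\delta_t+K\alpha_t^2+K\alpha_t[U_{t+1}])$ is summable. The products $p_t=\prod_{s\geq t}(1+\kappa_s)$ decrease to $1$, so
\[
 p_tW_t+c\sum_{s<t}\alpha_s\norm{e_s}^2,\qquad t\geq t_0,
\]
is a nonnegative supermartingale. It has a finite limit w.p.1. It follows that $\sum_t\alpha_t\norm{e_t}^2<\infty$ and that $W_t$, and with it $N_t$, converges. As $\sum_t\alpha_t=\infty$, the limit of $\norm{e_t}$ must be $0$.
\end{proof}

\subsection{Convergence of $Q$-Learning}

For each $\theta$, let $x\mapsto a_x^\theta$ be any measurable choice of an action maximizing $Q_\theta(x,\cdot)$, and set
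\[
 \Sigma_\pi^*(\theta)=\int_\X\phi(x,a_x^\theta)\,\phi^\top(x,a_x^\theta)\,\mu_X(dx).
\]
Theorem~1 of \citep{Melo26} assumes $\Sigma_\pi\geq2(1+\eta)\gamma^2\Sigma^*_\pi(\theta)$, and so is contained in the following statement.

\begin{theorem}\label{Theo:QL}
Let $\pi$ induce a uniformly ergodic chain, with $\Sigma_\pi>0$. Suppose that \eqref{Eq:Steps} holds and that, for some $\eta>0$ and all $\theta$,
\begin{equation}\label{Eq:Cond}
 \Sigma_\pi\geq(1+\eta)\gamma^2\Sigma_\pi^*(\theta).
\end{equation}
Then $Q$-learning converges w.p.1 to the unique $\theta^*$ with $Q_{\theta^*}=\Pi_\Q\mathbf{H}Q_{\theta^*}$, where $\Pi_\Q$ is the orthogonal projection of $L^2(\mu_\pi)$ onto $\Q$.
\end{theorem}

\begin{proof}
\emph{The limit.} The solutions of the projected equation are the zeros of the Lipschitz map
\[
 f(\theta)=\int F_\pi(\theta,z)\,\mu_\pi(dz)=\int\phi\,(\mathbf{H}Q_\theta-Q_\theta)\,d\mu_\pi.
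\]
Fix $\theta,v\in\R^M$. For each $y$, the function $s\mapsto V_{\theta+sv}(y)$ is a maximum of finitely many affine functions. At all but finitely many $s$, its slope equals $Q_v(y,b)$ for every maximizing action $b$. Integrating the slope over $[0,1]$ and applying Jensen's inequality, Fubini's theorem and \eqref{Eq:Cond}, we get
\[
 \gamma^2\int(V_{\theta+v}-V_\theta)^2d\mu_X
 \leq\gamma^2\int_0^1v^\top\Sigma_\pi^*(\theta+sv)\,v\,ds
 \leq\frac{v^\top\Sigma_\pi v}{1+\eta}.
\]
When $z$ has law $\mu_\pi$, the next state $y$ has law $\mu_X$. So, by the Cauchy--Schwarz inequality,
\[
 v^\top\big(f(\theta+v)-f(\theta)\big)
 =\gamma\,\E\big(Q_v(z)(V_{\theta+v}-V_\theta)(y)\big)-v^\top\Sigma_\pi v
 \leq-c\norm{v}^2,
\]
where $c=(1-(1+\eta)^{-1/2})\lambda_{\min}(\Sigma_\pi)>0$. If $L$ is a Lipschitz constant for $f$, the map $\theta\mapsto\theta+(c/L^2)f(\theta)$ therefore multiplies squared distances by at most $1-c^2/L^2$. By Banach's theorem $f$ has a unique zero $\theta^*$, and $e^\top f(\theta)\leq-c\norm{e}^2$.

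\emph{The correction.} Put
\begin{equation}\label{Eq:Tail}
 g(\theta,z)=2e^\top\big(F_\pi(\theta,z)-f(\theta)\big),
 \qquad
 U_t=\sum_{k\geq0}\alpha_{t+k}P_\pi^kg.
\end{equation}
Then $[g]<\infty$, and each $g(\theta,\cdot)$ has mean zero. Applying \eqref{Eq:Mix} to $g(\theta,\cdot)-g(\theta',\cdot)$ gives $[U_t]\leq K_0[g]\sum_k\rho^k\alpha_{t+k}$, which is square-summable in $t$ by the triangle inequality in $\ell^2$. Since $U_t-P_\pi U_{t+1}=\alpha_tg$, the left side of \eqref{Eq:Drift} equals $2\alpha_te^\top f(\theta)\leq-2c\,\alpha_t\norm{e}^2$. Lemma~\ref{Lem:Drift} applies with $\delta_t=0$.
\end{proof}

Putting the future step-sizes inside the sum \eqref{Eq:Tail} makes the cancellation exact. This is why Theorem~\ref{Theo:QL} needs nothing beyond \eqref{Eq:Steps}.

\subsection{Convergence of {\SARSA}}

Now let $\X$ be finite and fix $0<\eps\leq1$. Let $\Soft$ be the compact convex set of policies with $\pi(x,a)\geq\eps/|\A|$ everywhere. As in \citep{Melo26}, we assume that each learning policy $\pi_\theta$ lies in $\Soft$, induces a uniformly ergodic chain and has $\Sigma_{\pi_\theta}>0$, and that
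\begin{equation}\label{Eq:Lip}
 \max_x\sum_a|\pi_\theta(x,a)-\pi_{\theta'}(x,a)|\leq C\norm{\theta-\theta'}.
\end{equation}
A different choice of norms only rescales $C$.

The matrices $P_\pi$, $\pi\in\Soft$, all have the same zero entries. They therefore share a single recurrent class, which is aperiodic and is the support of every $\mu_\pi$. Thus $P_\pi^k(z,\cdot)\to\mu_\pi$ and $\Sigma_\pi>0$ for all $\pi\in\Soft$. This includes the uniform policy $u$, and $P_\pi\geq\eps P_u$ entrywise for all $\pi\in\Soft$.

\begin{theorem}\label{Theo:SARSA}
In this setting, suppose that \eqref{Eq:Steps} holds and that
\begin{equation}\label{Eq:BV}
 \sum_t|\alpha_{t+1}-\alpha_t|<\infty,
\end{equation}
as is the case for nonincreasing step-sizes. There is $C_0>0$, depending only on the MDP, the features and $\eps$, such that {\SARSA} converges w.p.1 whenever $C<C_0$.
\end{theorem}

\begin{proof}
By \eqref{Eq:SARSA}, $F_\pi(\theta,z)$ is affine in $\theta$, with linear part $\bA_\pi(z)=\phi(z)(\gamma P_\pi\phi(z)-\phi(z))^\top$.

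\emph{One quadratic form for all policies.} For $v\in\R^M$ define a function on $\Z$ by
\[
 w_v=\sum_{k\geq0}\lambda^kP_u^k(Q_v^2),\qquad\lambda=\tfrac12(1-\gamma^2)\eps,
\]
so that $w_v=Q_v^2+\lambda P_uw_v\geq Q_v^2$. For each of the finitely many $z$, the quadratic form $v\mapsto P_uw_v(z)$ is positive definite, because $P_u^k(Q_v^2)(z)\to v^\top\Sigma_uv$. Hence $\lambda P_uw_v\geq c\norm{v}^2$ for some $c>0$.

The inequality $2\gamma Q_v(z)Q_v(z')\leq Q_v(z)^2+\gamma^2Q_v(z')^2$ gives $2v^\top\bA_\pi v\leq\gamma^2P_\pi w_v-Q_v^2$. Using $P_\pi\geq\eps P_u$, we obtain, for every $\pi\in\Soft$ and at every $z$,
\begin{equation}\label{Eq:Key}
 2v^\top\bA_\pi v+w_v-P_\pi w_v
 \leq\lambda P_uw_v-(1-\gamma^2)P_\pi w_v
 \leq-\lambda P_uw_v\leq-c\norm{v}^2.
\end{equation}

\emph{The limit.} Fix $z^\circ\in\Z$. For $\pi\in\Soft$ consider the square linear system
\begin{equation}\label{Eq:System}
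 F_\pi(\theta,\cdot)+P_\pi h-h=0,\qquad h(z^\circ)=0,
\end{equation}
in the unknowns $\theta\in\R^M$ and $h:\Z\to\R^M$. To see that it is nonsingular, suppose that $\bA_\pi\theta+P_\pi h-h=0$ and $h(z^\circ)=0$. Averaging under $\mu_\pi$ gives $\int\bA_\pi\theta\,d\mu_\pi=0$, and averaging \eqref{Eq:Key} with $v=\theta$ then gives $\theta=0$. So $h=P_\pi^kh\to\int h\,d\mu_\pi$ is constant, and hence zero.

The solution $(\theta^\pi,h^\pi)$ of \eqref{Eq:System} is thus continuous in $\pi$, by Cramer's rule. By compactness there is $B>0$ such that
\[
 \norm{F(\theta^\pi,z,z')+h^\pi(z')}\leq B\qquad\text{for all }\pi\in\Soft\text{ and }z,z'\in\Z.
\]
Set $C_0=c/(2B)$. Neither $c$ nor $B$ involves the map $\theta\mapsto\pi_\theta$. By Brouwer's theorem, the continuous map $\pi\mapsto\pi_{\theta^\pi}$ of $\Soft$ into itself has a fixed point $\sigma$. Put $\theta^*=\theta^\sigma$ and $h=h^\sigma$, so that $\pi_{\theta^*}=\sigma$.

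\emph{The correction.} Let
\begin{equation}\label{Eq:U}
 U(\theta,z)=2e^\top h(z)-w_e(z).
\end{equation}
This is a quadratic polynomial in $e$ without constant term, so $[U]<\infty$. Given $\theta$, write $\pi=\pi_\theta$. Then
\[
 2e^\top F_\pi+P_\pi U-U
 =\big(2e^\top\bA_\pi e+w_e-P_\pi w_e\big)+2e^\top\big(F_\pi(\theta^*,\cdot)+P_\pi h-h\big).
\]
The first bracket is at most $-c\norm{e}^2$, by \eqref{Eq:Key}. The second vanishes when $\pi$ is replaced by $\sigma$, by \eqref{Eq:System}. Its value at $z$ is therefore
\[
 \sum_{z'}\big(P_\pi(z,z')-P_\sigma(z,z')\big)\big(F(\theta^*,z,z')+h(z')\big),
\]
which has norm at most $BC\norm{e}$, by \eqref{Eq:Lip}. Consequently
\begin{equation}\label{Eq:Final}
 2e^\top F_{\pi_\theta}+P_{\pi_\theta}U-U\leq-(c-2BC)\norm{e}^2.
\end{equation}
For $C<C_0$, Lemma~\ref{Lem:Drift} applies with $U_t=\alpha_tU$ and $\delta_t=2[U]\,|\alpha_{t+1}-\alpha_t|$.
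\end{proof}

Averaging \eqref{Eq:System} and \eqref{Eq:Final} shows that $\theta^*$ is the unique zero of $\theta\mapsto\int F_{\pi_\theta}(\theta,\cdot)\,d\mu_{\pi_\theta}$. It is thus the limit identified in \citep{Melo26}.

It may help to see why we did not reuse \eqref{Eq:Tail} with $P_{\pi_\theta}$ in place of $P_\pi$. One update can move the policy by an amount of order $C\alpha_t\norm{e_t}$, and $g$ is of order $\norm{e_t}^2$. The resulting error bound is cubic in $\norm{e_t}$, and a quadratic drift cannot absorb it unless the iterates are already known to be bounded. The coefficients of \eqref{Eq:U} are fixed, so this error does not arise.

\section{Discussion}
\label{Sec:Disc}

The proofs in \citep{Melo26} rest on three outside results: the stochastic approximation theorem of \citet{Benveniste90}, a theorem on contracting flows, and a perturbation bound for invariant distributions. The first is the substantial one, and its hypotheses include regularity estimates for the solutions of a family of Poisson equations. None of the three is used above. The Lipschitz estimates for the invariant distribution and for the coefficients of the ODE, proved in the appendix of that paper, also disappear. The one-line inequality \eqref{Eq:Key} gives both the solvability of the equilibrium equations and the stability of the iterates, and the Lipschitz constant $C$ enters only in a comparison of two one-step transition laws.

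\subsection{Related Work}

We claim no novelty for the method behind Lemma~\ref{Lem:Drift}. Its supermartingale step is that of \citet{Robbins71}, and corrections formed from step-size-weighted sums of expected future noise, as in \eqref{Eq:Tail}, are standard in \citep{Kushner03}. The closest recent proof is that of \citet{Liu26}, who add a Poisson-equation term to a smoothed norm and obtain an almost-supermartingale. They prove almost sure rates, which we do not, for a fixed Markov kernel and power-law step-sizes. Their theorem does not cover the general step-sizes of Theorem~\ref{Theo:QL} or the changing kernel of Theorem~\ref{Theo:SARSA}. \citet{Zhang25} gives a formally verified treatment of linear TD and $Q$-learning that is also based on the Robbins--Siegmund theorem.

For linear $Q$-learning, \citet{Chen22} derive finite-sample bounds by conditioning one mixing time in the past, and \citet{Lee19} study the ODE as a switching system. Both discuss conditions closely related to \eqref{Eq:Cond}, and we claim no priority for dispensing with the factor $2$.

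For {\SARSA}, the hypothesis of a small Lipschitz constant goes back to \citet{Perkins03}. The use of Brouwer's theorem to find the equilibrium is due to \citet{deFarias00}, and the stationary average of \eqref{Eq:Key} is the negative definiteness property of \citet{Tsitsiklis97}. \citet{Gordon01} already used one Lyapunov function for all policies to prove convergence to a region. In that work, and in \citep{Perkins03,Palmborg23}, the policy is frozen during an episode or an evaluation phase. \citet{Zou19} and \citet{Zhang23} let it change at every step, but project the iterates onto a ball and use mixing estimates for the time-varying chain. We have not found in earlier work the pointwise inequality \eqref{Eq:Key}, which makes both freezing and projection unnecessary, or the example of Appendix~\ref{App:Div}.

\subsection{Concluding Remarks}

The two theorems differ in what they ask of the step-sizes, and the difference is real. Under a fixed policy the chain mixes whatever the iterates do. Under a $\theta$-dependent policy, a large iterate can encode the time, and the policy can then act in phase with oscillating step-sizes. Condition \eqref{Eq:BV} excludes this. The policies in our example are built for the purpose, and we do not know whether \eqref{Eq:BV} can be dropped for particular families such as softmax policies.

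\appendix

\section{Divergence with Oscillating Step-Sizes}
\label{App:Div}

We show that Theorem~2 of \citep{Melo26} fails if the step-sizes are only required to satisfy \eqref{Eq:Steps}. It fails even if $C_0$ is allowed to depend on the step-sizes and on $\theta_0$.

\begin{proposition}
Take one state, $\A=\{1,3\}$, $\phi(a)=a$, $r=0$, $\gamma=2/3$, $\eps=1/50$ and $\theta_0=1$. There are positive step-sizes satisfying \eqref{Eq:Steps} with the following property. For every $C>0$ there are policies $\pi_\theta\in\Soft$ satisfying \eqref{Eq:Lip} under which the {\SARSA} iterates tend to infinity with positive probability.
\end{proposition}

Uniform ergodicity and $\Sigma_\pi>0$ hold trivially in this MDP.

\begin{proof}
The update is
\[
 \theta_{t+1}=(1+\alpha_tg_t)\theta_t,\qquad
 g_t=a_t\big(\tfrac23a_{t+1}-a_t\big)\in\Gamma=\{1,-\tfrac13,-3,-7\}.
\]
Every element of $\Gamma$ is an odd multiple of $1/3$, and $g_t=1$ when $(a_t,a_{t+1})=(1,3)$.

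Split the times $t=0,1,\dots$ into consecutive blocks $k=1,2,\dots$, and let $k(t)$ be the block containing $t$. The step-sizes in block $k$ are $8^k$ repetitions of the triple
\[
 (\tau_k,\ \tau_k,\ 4^{-k-1}),\qquad 0<\tau_k<10^{-k-4},
\]
with $\tau_k$ chosen below. Then \eqref{Eq:Steps} holds, the $\tau$-steps have a finite sum, and $|\alpha_tg_t|<1/2$. In particular $\theta_t>0$. Congruences below are modulo $3$. The number of $\tau$-steps before time $t$ is odd exactly when $t\equiv1$.

\emph{The iterate reveals whether $t\equiv1$.} Take times $t\equiv1$ and $s\not\equiv1$ in the first $k$ blocks. Let $p$ and $p'$ be the values of $\theta_t$ and $\theta_s$ along any two action sequences. Then
\[
 \Lambda=\log\frac{p}{p'}
 =\sum_{j\leq k}\sum_{g\in\Gamma}\Big(n_{j,g}\log(1+\tau_jg)+n'_{j,g}\log(1+4^{-j-1}g)\Big),
\]
with integer coefficients satisfying $\sum_g|n_{j,g}|\leq4\cdot8^j$ and $\sum_g|n'_{j,g}|\leq2\cdot8^j$. So only $\exp(O(k^2))$ functions $\Lambda$ of $(\tau_1,\dots,\tau_k)$ arise in this way.

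For each of them, $\sum_{j,g}n_{j,g}$ is odd. Hence $\sum_gn_{j,g}$ is odd for some $j$, and for this $j$ the number $\sum_gn_{j,g}\,g$ is an odd multiple of $1/3$. It differs from
\[
 \frac{\partial\Lambda}{\partial\tau_j}=\sum_g\frac{n_{j,g}\,g}{1+\tau_jg}
\]
by at most $4\cdot8^j\cdot50\tau_j<1/6$. Thus $\Lambda$ is monotone in $\tau_j$, with slope at least $1/6$ in absolute value. If the $\tau_j$ are drawn independently and uniformly from their intervals, the probability that $|\Lambda|<\exp(-k^3)$ is at most $12\cdot10^{k+4}\exp(-k^3)$. By a union bound and the Borel--Cantelli lemma, we can fix a deterministic sequence $(\tau_j)$ such that, for all large $k$ and all pairs $p,p'$ as above,
\begin{equation}\label{Eq:Sep}
 |\log(p/p')|\geq\exp(-k^3).
\end{equation}

\emph{A time-dependent policy diverges.} Let $\nu$ be the law of independent actions in which $a_0$ has its given initial law and $a_{t+1}=1$ with probability $0.99$ if $t\equiv1$, and with probability $0.01$ otherwise. Under $\nu$, the variables $g_t$ with $t\equiv2$ are independent and identically distributed, with mean $m\geq0.98-7\cdot0.02=0.84$. The series $\sum_{t\equiv2}\alpha_t(g_t-m)$ converges almost surely, since its variances are summable. Therefore, $\nu$-almost surely,
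\[
 \log\theta_t=m\sum_{s<t,\ s\equiv2}\alpha_s+O(1)\geq0.21\,(2^{k(t)}-2)-O(1).
\]
So there is a constant $D$ for which the event
\[
 G=\big\{\log\theta_t\geq2^{k(t)}/5-D\ \text{ for all }t\big\}
\]
has $\nu(G)>0$.

\emph{A Lipschitz policy imitates it.} Let $S_t$ be the set of possible values of $\theta_t$ that are at least $\exp(2^{k(t)}/5-D)$. For an integer $T$, put
\[
 Y_T=\bigcup_{t\geq T,\ t\equiv1}S_t,\qquad Y_T'=\bigcup_{t\geq T,\ t\not\equiv1}S_t.
\]
Take $p\in Y_T$ and $p'\in Y_T'$, and let $k$ be the block of the later of their two times. For large $T$, \eqref{Eq:Sep} gives
\[
 |p-p'|=\max(p,p')\big(1-\exp(-|\log(p/p')|)\big)\geq\tfrac12\exp\big(2^k/5-D-k^3\big).
\]
Since $k\geq k(T)$, the distance $d_T$ between $Y_T$ and $Y_T'$ tends to infinity with $T$. Given $C$, choose $T$ with $d_T\geq2/C$, and let $\pi_\theta$ select action $1$ with probability
\[
 0.01+0.98\min\big\{1,\operatorname{dist}(\theta,Y_T')/d_T\big\}.
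\]
These policies lie in $\Soft$ and satisfy \eqref{Eq:Lip}. Whenever $t\geq T$ and $\theta_t\in S_t$, the law $\pi_{\theta_t}$ of $a_{t+1}$ is the one prescribed by $\nu$.

Now consider any action sequence $(a_0,\dots,a_n)$ that satisfies the inequalities defining $G$ up to time $n$. Its probability under {\SARSA} is at least $100^{-T}$ times its probability under $\nu$. Summing over these sequences and letting $n\to\infty$, we find that $G$ has probability at least $100^{-T}\nu(G)>0$ under {\SARSA}. On $G$ we have $\theta_t\to\infty$.
\end{proof}

\end{document}
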